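\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{d_{TV}}

\begin{document}
\title{Learning Quantum Measurement Distributions\\ with Positive Anticommutators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Shadow tomography} predicts the statistics of many measurements from few copies of a quantum state. Gong and Aaronson showed that the outcome distributions of $M$ measurements, each with $K$ outcomes, on a $d$-dimensional state can be learned online to total variation distance $\epsilon$ from $\tilde O(K\log^2M\log d\,\log(1/\delta)/\epsilon^4)$ copies, with failure probability $\delta$. We give a short, self-contained proof of this theorem that allows the measurements to be chosen adaptively. The hard step in earlier proofs is to bound the damage that a sequence of tests does to the state. We replace it with an elementary observation: the $n$-th tensor powers of two positive matrices within $1/\sqrt{2n}$ of the identity have a positive semidefinite anticommutator. As a result, our tests never increase the exponential moments that bound their error probabilities, and the classical Chernoff and union bounds apply.
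\end{abstract}

\section{Introduction}\label{sec:intro}

How many observations does it take to predict the behavior of a quantum system? For a complete description of a $d$-dimensional state $\rho$, the answer at constant accuracy is $\Theta(d^2)$ copies \cite{HHJWY,OW}, which is exponential in the number of qubits.

Far fewer copies suffice when only specified measurements matter. In Aaronson's \textit{shadow tomography} problem \cite{Aar}, one estimates the acceptance probabilities of $M$ two-outcome measurements to within $\epsilon$. B\u{a}descu and O'Donnell \cite{BO} solved it online with $\tilde O(\log^2M\log d/\epsilon^4)$ copies. Gong and Aaronson \cite{GA} extended this bound to measurements with $K$ outcomes, at the cost of a single factor of $K$.

Their proof imports its main quantum ingredient, the threshold search theorem of \cite{BO}. One can now appeal instead to the stronger theorem of Chen, O'Donnell, Pelecanos, and Wright \cite{COPW}. Both of these results rest on a substantial analysis of how measurements disturb $\rho^{\otimes n}$. We show that a matrix inequality with a proof of a few lines can do this work.

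\subsection{Our Results}

We treat the problem of \cite{GA} in its adaptive form, which includes the case of a list known in advance. Throughout, $d,M,K\ge2$ and $0<\epsilon,\delta\le1/2$.

\begin{problem}[Shadow Tomography of $K$-outcome Measurements]\label{prob:main}
A learner holds $N$ copies of an unknown $d$-dimensional state $\rho$. For $i=1,\dots,M$, an adversary describes a POVM $\mathcal M_i=(E_{i,1},\dots,E_{i,K})$, which may depend on earlier answers, and the learner answers with a distribution $\bm b_i$ on $[K]$. Let $\bm p_i=(\Tr(E_{i,j}\rho))_{j\in[K]}$. We require that, with probability at least $1-\delta$, $\TV(\bm b_i,\bm p_i)\le\epsilon$ for all $i$.
\end{problem}

\begin{theorem}\label{thm:main}
An explicit online procedure solves Problem~\ref{prob:main} with
\[
N=O\!\left(\frac{\log(1/\delta)}{\epsilon^4}\cdot K\cdot\log^2\!\Big(\frac{M\log d}{\epsilon}\Big)\cdot\log d\right)
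=\tilde O\!\left(\frac{\log(1/\delta)}{\epsilon^4}\cdot K\cdot\log^2M\cdot\log d\right),
\]
where $\tilde O$ suppresses only factors polynomial in $\log\log d$ and $\log(1/\epsilon)$.
\end{theorem}

This is the main theorem of Gong and Aaronson \cite[Theorem 2]{GA}; their lower bound is a separate result that we do not revisit. Our contribution is the proof. The only results it quotes are Hoeffding's inequality and the Golden--Thompson inequality.

\subsection{Techniques}\label{sec:tech}

We keep the usual plan: answer from a hypothesis state, search for a measurement on which the hypothesis is wrong, and update it. The search task is the following version of a problem in \cite{GA}. Here $\alpha\in(0,1)$ is an accuracy parameter, eventually set to $\epsilon/18$.

\begin{problem}[Quantum Distribution Threshold Search]\label{prob:search}
A fixed list of at most $M$ pairs $(\mathcal M_i,\bm\mu_i)$ is revealed one pair at a time, where $\mathcal M_i$ is a $K$-outcome POVM and $\bm\mu_i$ is a guess for $\bm p_i$. On each pair the algorithm either \emph{passes} and continues, or \emph{stops} for good. It \emph{errs} if it stops at an $i$ with $\TV(\bm p_i,\bm\mu_i)\le4\alpha$, or passes an $i$ with $\TV(\bm p_i,\bm\mu_i)>6\alpha$.
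\end{problem}

\begin{theorem}\label{thm:search}
For every integer $\ell\ge1$, there is an explicit algorithm for Problem~\ref{prob:search} that uses $2\ell^2\lceil K/\alpha^2\rceil$ copies of $\rho$ and errs with probability at most $2Me^{-\ell/8}$.
\end{theorem}

The new idea is in the proof of Theorem~\ref{thm:search}. To test a quantum event $B$ on $n$ registers, we form $F=c\,(\I+\lambda B)^{\otimes n}$, the operator whose expectation appears in a Chernoff bound. We give the outcome ``pass'' the Kraus operator $R=(\I+F)^{-1}$. The probability of stopping is then at most the expectation of $2F$, and the probability of passing is at most the expectation of $F^{-1}$.

These expectations must be taken in the state left by the earlier tests. But let $W$ be the operator $F$ or $F^{-1}$ of any later test. If $n\lambda^2\le1/2$, then $FW+WF\succeq0$, and so $RWR\preceq W$. Thus passing a test cannot raise the expectation of $W$ in the unnormalized state. Every error probability can therefore be bounded by a calculation in the original product state.

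The update step is the standard matrix multiplicative weights method \cite{TRW,AK,ACHKN}. We need only the following mistake bound, whose short proof we include.

\begin{theorem}\label{thm:learn}
Let $A_1,\dots,A_T$ be quantum events on $\mathbb C^d$, where $T\geq1$. Put $H_t=\alpha(A_1+\dots+A_t)$, with $H_0=0$, and $\omega_t=e^{H_t}/\Tr e^{H_t}$. If $\Tr(A_t\rho)-\Tr(A_t\omega_{t-1})>2\alpha$ for every $t\in[T]$, then $T<\ln d/\alpha^2$.
\end{theorem}

We prove Theorem~\ref{thm:search} in Section~\ref{sec:search}, and Theorems~\ref{thm:learn} and~\ref{thm:main} in Section~\ref{sec:shadow}.

\subsection{Related Works}

\textbf{Threshold search and online learning.} The search-and-update plan is due to Aaronson \cite{Aar} and was made online in \cite{AR,BO}. Its classical counterpart is private multiplicative weights \cite{HR}. From Gong and Aaronson \cite{GA} we take the event \eqref{eq:block}, which turns a $K$-outcome measurement into a two-outcome test, and the use of fresh copies for each update. The search theorem of \cite{BO} that they invoke combines a $\chi^2$-stability estimate for a binomial variable under noisy thresholding, a translation of that estimate into fidelity, and a damage lemma for sequential measurements. These give a constant success probability, which is then boosted. Lemma~\ref{lem:flat} replaces that chain, and we need no reduction to projectors. Bene Watts and Bostanci \cite{BB} give a different search, based on random or blended measurements, for lists known in advance.

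\textbf{Online shadow tomography at the classical rate.} The closest recent work is that of Chen, O'Donnell, Pelecanos, and Wright \cite{COPW}. They answer $m$ adaptive two-outcome queries with $\tilde O(\log m\sqrt{\log d}/\epsilon^3)$ copies at constant confidence. Applying this to the $m=M2^K$ events $\sum_{j\in S}E_{i,j}$ and amplifying gives Theorem~\ref{thm:main} with a better bound than ours. Their proof (Sections 3 and 4 of \cite{COPW}) purifies the state and defines an energy through the excitation decomposition. It then bounds deviations by the energy, bounds the energy added by each test, and sums over the tree of transcripts. An appendix of theirs also treats threshold search by information-theoretic methods. Like them, we use logistic tests and unnormalized states; soft thresholds appear earlier in \cite{AR,BO}. Their Kraus operator for passing has the form $(\I+F)^{-1/2}$. With $(\I+F)^{-1}$, the moments we need are monotone, so we never define a measure of damage or add up its increments.

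\textbf{Dimension-free bounds.} For $m$ observables known in advance, $O(\log m\log(m/\delta)/\epsilon^2)$ copies suffice by minimax arguments \cite{JHL,GPSTW}, and Li \cite{Li} obtains polylogarithmic sample complexity in polynomial time. These results are offline, so they do not give Theorem~\ref{thm:main}.

\textbf{Anticommutators.} It is classical that $FW+WF\succeq0$ when $F$ and $W$ are positive definite and sufficiently well conditioned \cite{Str}. Our operators have condition number as large as $e^{\Theta(\sqrt n)}$, and positivity comes from their tensor structure. We have not seen this fact used to analyze sequential measurements.

\section{Preliminaries}

\subsection{Classical Probability Theory}

For a distribution $\bm p$ on $[K]$, write $\bm p(S)=\sum_{j\in S}p_j$. The total variation distance is
\[
\TV(\bm p,\bm q)=\frac12\sum_j|p_j-q_j|=\max_{S\subseteq[K]}\big(\bm p(S)-\bm q(S)\big),
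\]
and the maximum is attained at $S=\{j:p_j>q_j\}$. Hoeffding's inequality \cite{Hoe} says that the average of $m$ independent $[0,1]$-valued variables exceeds its mean by more than $\alpha$ with probability at most $e^{-2m\alpha^2}$. Fix the block size $k=\lceil K/\alpha^2\rceil$. If $\hat{\bm p}$ is the empirical distribution of $sk$ independent samples from $\bm p$, for an integer $s\ge1$, then a union bound over $S$ gives
\begin{equation}\label{eq:empirical}
\Pr\big[\TV(\hat{\bm p},\bm p)>\alpha\big]\le2^Ke^{-2sK}\le e^{-sK}\le4^{-s}.
\end{equation}

\subsection{States and Measurements}

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. A \textit{quantum event} is an operator $B$ with $0\preceq B\preceq\I$, and a POVM is a tuple of events summing to $\I$. An outcome with Kraus operator $R$ maps $\tau$ to the unnormalized state $R\tau R^\dagger$. After a sequence of outcomes, the trace of the unnormalized state is the probability of that sequence. The Golden--Thompson inequality \cite[Section IX.3]{Bha} states that $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for Hermitian $X$ and $Y$.

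\subsection{The Online Setting}

The adversary may know $\rho$ and may see every measurement outcome the learner has obtained, but it does not act on the learner's registers. By fixing its random bits, we may assume that it is deterministic.

\section{Quantum Distribution Threshold Search}\label{sec:search}

Fix an integer $\ell\ge1$ and set
\[
n=2\ell^2,\qquad\lambda=\frac1{2\ell},\qquad\text{so that}\qquad n\lambda=\ell,\qquad n\lambda^2=\frac12.
\]

\subsection{Anticommutators of Tensor Powers}

Call an operator \textit{flat} if it equals $c\,(\I+X)^{\otimes n}$ with $c>0$ and $0\preceq X\preceq\lambda\I$. Equivalently, it is the $n$-th tensor power of a positive definite matrix with condition number at most $1+\lambda$. In particular, the inverse of a flat operator is flat.

\begin{lemma}\label{lem:flat}
If $F$ and $W$ are flat operators on the same $n$ registers, then $FW+WF\succeq0$, and
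\[
(\I+F)^{-1}\,W\,(\I+F)^{-1}\preceq W.
\]
\end{lemma}

\begin{proof}
Positive scalars do not affect the first claim, so for it we may take $F=(\I+X)^{\otimes n}$ and $W=(\I+Y)^{\otimes n}$. Let $P=\I+X+Y\succeq\I$ and $Z=P^{-1/2}XYP^{-1/2}$. Then $\|Z\|\le\lambda^2$ and $(\I+X)(\I+Y)=P^{1/2}(\I+Z)P^{1/2}$. Hence
\[
FW=Q(\I+\Delta)Q,\qquad\text{where}\quad Q=(P^{1/2})^{\otimes n},\quad\Delta=(\I+Z)^{\otimes n}-\I.
\]
Expanding the tensor power gives $\|\Delta\|\le(1+\lambda^2)^n-1\le e^{1/2}-1<1$. Adding $FW$ to its adjoint, we get $FW+WF=Q(2\I+\Delta+\Delta^\dagger)Q\succeq0$. The second claim follows from
\[
(\I+F)W(\I+F)=W+(FW+WF)+FWF\succeq W.\qedhere
\]
\end{proof}

\subsection{Sample Complexity of the Search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Arrange the $nk$ copies into $n$ registers, each in the state $\sigma=\rho^{\otimes k}$. Let $\hat{\bm p}_x$ denote the empirical distribution of a string $x\in[K]^k$. On receiving $(\mathcal M_i,\bm\mu_i)$, form the one-register event
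\begin{equation}\label{eq:block}
B_i=\sum_{x\in[K]^k:\ \TV(\hat{\bm p}_x,\bm\mu_i)>5\alpha}E_{i,x_1}\otimes\dots\otimes E_{i,x_k}
\end{equation}
and the $n$-register operators
\[
F_i=e^{-3\ell/8}(\I+\lambda B_i)^{\otimes n},\qquad R_i=(\I+F_i)^{-1}.
\]
Measure the registers with Kraus operators $R_i$ (pass) and $(\I-R_i^2)^{1/2}$ (stop).

Let $\tau_0=\sigma^{\otimes n}$, and let $\tau_i=R_i\tau_{i-1}R_i$ be the unnormalized state after $i$ passes. For every flat $W$, Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:monotone}
\Tr(W\tau_i)=\Tr(R_iWR_i\,\tau_{i-1})\le\Tr(W\tau_{i-1})\le\dots\le\Tr(W\sigma^{\otimes n}).
\end{equation}
We apply this with $W=F_i$ and with $W=F_i^{-1}$.

Suppose that $\TV(\bm p_i,\bm\mu_i)\le4\alpha$. Then $\Tr(B_i\sigma)\le1/4$, by the triangle inequality and \eqref{eq:empirical} with $s=1$. Since $1-(1+y)^{-2}\le2y$ for $y>0$,
\begin{align*}
\Pr[\text{reach $i$ and stop}]=\Tr\big((\I-R_i^2)\tau_{i-1}\big)
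&\le2\Tr(F_i\tau_{i-1})\le2\Tr(F_i\sigma^{\otimes n})\\
&\le2e^{-3\ell/8}(1+\lambda/4)^n\le2e^{-\ell/8}.
\end{align*}

Suppose instead that $\TV(\bm p_i,\bm\mu_i)>6\alpha$. In the same way, $\Tr(B_i\sigma)\ge3/4$. We have $(1+y)^{-2}\le1/y$ for $y>0$, and $(\I+\lambda B_i)^{-1}\preceq\I-\frac23\lambda B_i$ because $\lambda\le1/2$. Therefore
\begin{align*}
\Pr[\text{reach $i$ and pass}]=\Tr(R_i^2\tau_{i-1})
&\le\Tr(F_i^{-1}\tau_{i-1})\le\Tr(F_i^{-1}\sigma^{\otimes n})\\
&\le e^{3\ell/8}(1-\lambda/2)^n\le e^{-\ell/8}.
\end{align*}
A union bound over $i$ completes the proof.
\end{proof}

\section{Shadow Tomography of $K$-outcome POVMs}\label{sec:shadow}

The remaining steps are standard, and we give them in full.

\subsection{Online Learning of Quantum States}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By the Golden--Thompson inequality, the bound $e^y\le1+y+y^2$ on $[0,1]$, and the assumption on $A_t$,
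\[
\frac{\Tr e^{H_t}}{\Tr e^{H_{t-1}}}\le\Tr(\omega_{t-1}e^{\alpha A_t})\le1+\alpha\Tr(A_t\omega_{t-1})+\alpha^2<e^{\alpha\Tr(A_t\rho)-\alpha^2}.
\]
Multiplying over $t$ gives $\Tr e^{H_T}<d\,e^{\Tr(H_T\rho)-T\alpha^2}$. The largest eigenvalue of $H_T$ is at least $\Tr(H_T\rho)$, so $\Tr e^{H_T}\ge e^{\Tr(H_T\rho)}$. Hence $T\alpha^2<\ln d$.
\end{proof}

\subsection{The Online Procedure}

Set
\[
\alpha=\epsilon/18,\qquad T=\lceil\ln d/\alpha^2\rceil,\qquad\ell=\lceil8\ln(48MT)\rceil,
\]
with $n=2\ell^2$ and $k=\lceil K/\alpha^2\rceil$ as before. A \textit{run} starts from $H=0$ and repeats the following round at most $T$ times, ending as soon as $\mathcal M_M$ has been answered.
\begin{enumerate}
\item Set $\omega=e^H/\Tr e^H$, and start the search of Theorem~\ref{thm:search} on $nk$ fresh copies.
\item For each arriving $\mathcal M_i$, give the search the guess $\bm\mu_i=(\Tr(E_{i,j}\omega))_{j\in[K]}$. As long as it passes, answer $\bm b_i=\bm\mu_i$.
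\item If it stops at $i$, apply $\mathcal M_i$ to $nk$ fresh copies and answer with the empirical distribution $\bm b_i$. Let $S=\{j:b_{i,j}>\mu_{i,j}\}$ and $A=\sum_{j\in S}E_{i,j}$. Add $\alpha A$ to $H$ and end the round.
\end{enumerate}
Measurements left over after $T$ rounds receive the uniform distribution. A run uses at most $2Tnk$ copies. We say that it \textit{fails} if $\TV(\bm b_i,\bm p_i)>6\alpha$ for some $i$.

\begin{lemma}\label{lem:run}
Against any adversary, a run fails with probability at most $1/16$.
\end{lemma}

\begin{proof}
Call a round \textit{bad} if its search errs, or if its estimate in step 3 has $\TV(\bm b_i,\bm p_i)>\alpha$. Condition on the history before a round. Until the search stops, it sees a fixed list, namely the list that the adversary would produce if every test passed. So Theorem~\ref{thm:search} applies. Together with \eqref{eq:empirical} for $s=n$, it shows that the round is bad with probability at most $2Me^{-\ell/8}+4^{-n}\le3Me^{-\ell/8}\le1/(16T)$.

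With probability at least $15/16$, then, no round is bad. In that case every answer given within a round is $6\alpha$-accurate, and every update satisfies
\[
\Tr(A\rho)-\Tr(A\omega)=\bm p_i(S)-\bm\mu_i(S)\ge\TV(\bm b_i,\bm\mu_i)-\alpha\ge\TV(\bm p_i,\bm\mu_i)-2\alpha>2\alpha.
\]
By Theorem~\ref{thm:learn} there are fewer than $T$ updates, so no measurement is left over.
\end{proof}

This proves Theorem~\ref{thm:main} for $\delta\geq1/16$. For general $\delta$ we use the median trick in a metric space \cite{NY}. The adversary can correlate the runs, so we analyze them by the usual argument for parallel repetition of interactive proofs \cite[Appendix C]{Gol}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Perform $r=\lceil\log_2(1/\delta)\rceil$ runs in parallel on disjoint copies. For each $\mathcal M_i$, output one of the $r$ answers that lies within $12\alpha$ of more than half of them, or any answer if there is none. Suppose that fewer than half of the runs fail. Then the answer of any successful run qualifies. Moreover, every qualifying answer is within $12\alpha$ of the answer of some successful run, and so within $18\alpha=\epsilon$ of $\bm p_i$.

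Let $h$ be the history of one run, consisting of the POVMs it has received and the outcomes it has obtained. Let $v(h)$ be the supremum, over adversaries continuing from $h$, of the probability that the completed run fails. Initially $v\le1/16$, and at the end $v$ is the indicator of failure. By the definition of $v$, no choice of the next POVM increases it in expectation. Given all the histories $h_1,\dots,h_r$, the runs are in a product state, so their next outcomes are independent. Thus $\prod_{u\in J}v(h_u)$ is a supermartingale for each $J\subseteq[r]$, and all runs in $J$ fail with probability at most $16^{-|J|}$. By a union bound over $J$, the probability that at least half of the runs fail is at most $2^r16^{-r/2}=2^{-r}\le\delta$.

The number of copies is
\[
2rTnk=O\!\left(\log\frac1\delta\cdot\frac{\log d}{\epsilon^2}\cdot\log^2\!\Big(\frac{M\log d}{\epsilon}\Big)\cdot\frac K{\epsilon^2}\right).\qedhere
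\]
\end{proof}

\section{Open Problems}

Two features of our proof account for the gap to the rate of \cite{COPW}.

\textbf{Dependence on $M$.} The factor $\log^2M$ arises because the union bound needs $n\lambda=\Omega(\log M)$, while Lemma~\ref{lem:flat} needs $n\lambda^2=O(1)$. The anticommutator can fail to be positive without the latter condition. Take $X=\lambda|0\rangle\langle0|$, $Y=\lambda|+\rangle\langle+|$, and $|\psi\rangle=(|0\rangle+\mathrm i|1\rangle)/\sqrt2$. Then $\langle\psi|(\I+X)(\I+Y)|\psi\rangle=1+\lambda+(1+\mathrm i)\lambda^2/4$, whose $n$-th power has negative real part for some $n=\Theta(\lambda^{-2})$.

(1) Is there another family of tests that satisfies an analogue of \eqref{eq:monotone} and needs only $O(\log M)$ registers?

\textbf{Dependence on $d$ and $\epsilon$.} We discard the registers after each stop and so pay a factor of $T$, where \cite{COPW} pays $\sqrt T$.

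(2) Does Lemma~\ref{lem:flat} have an equally short counterpart for the outcome ``stop'' that recovers this saving?

\end{document}
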